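# The Cost of Parallelizing Ostrowski's Free Steering Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ostrowski's free steering method solves $Ax=b$ by relaxing disjoint blocks of unknowns, one at a time, in an arbitrary order. In the parallel version of Bru, Elsner, and Neumann each block has its own processor, which may work with data as old as its own previous update. We ask how much of the rate of convergence is lost when the two versions follow the same order of updates. We show that if $A$ is a Stieltjes matrix, then the loss is at most a factor of 7, whatever the matrix, the number of processors, and the order. The best factor, which we do not determine, exceeds 3. For nonsymmetric $M$-matrices there is no constant factor, even with three processors: for infinitely many dimensions $n$ the loss can reach $n^{c/\log^* n}$.

## 1. INTRODUCTION

The free steering method for a nonsingular $n\times n$ system

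$$Ax=b \tag{1.1}$$

is due to Ostrowski (1961), and a parallel form of it arises from Model B of Bru, Elsner, and Neumann (1988). Partition $\{1,\dots,n\}$ into blocks $J_1,\dots,J_k$, and let $E_l$ be the diagonal projection onto the coordinates in $J_l$. Take a splitting

$$A=M-N,\qquad H=M^{-1}N, \tag{1.2}$$

with $M$ block diagonal and nonsingular. In *Ostrowski's splitting*, $M$ is the block diagonal part of $A$.

A *steering sequence* $i_1,i_2,\dots$ in $\{1,\dots,k\}$ names the processor that writes at each step. Let $j^-$ be the last step before $j$ at which processor $i_j$ wrote, with $j^-=0$ if there is none. The parallel iteration is

$$x^{(j)}=(I-E_{i_j})x^{(j-1)}+E_{i_j}\bigl(Hz^{(j)}+M^{-1}b\bigr), \tag{1.3}$$

where the components of $z^{(j)}$ are read at arbitrary moments of the processor's current cycle:

$$z_p^{(j)}=x_p^{(s(p,j))},\qquad j^-\le s(p,j)\le j-1. \tag{1.4}$$

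The sequential method is the case $s(p,j)=j-1$.

Write $x^{(j)}-A^{-1}b=P_j(x^{(0)}-A^{-1}b)$, and let $S_j$ be the corresponding matrix for the sequential method with the same steering sequence. The rates of convergence are

$$R_{\rm par}=\liminf_{j\to\infty}\frac{-\log\|P_j\|}{j},\qquad R_{\rm seq}=\liminf_{j\to\infty}\frac{-\log\|S_j\|}{j}.$$

Bru, Elsner, and Neumann observed in experiments that the sequential method has the better rate, and pointed out that it forgoes the use of $k$ processors at once. Which consideration prevails depends on the answer to the following question: *how large can $R_{\rm seq}/R_{\rm par}$ be?*

The direction of the effect is understood. For monotone problems, Elsner, Neumann, and Vemmer (1991) and Elsner and Neumann (1993) give conditions under which older data slow the iteration; see also Bertsekas and Tsitsiklis (1989). Bounds on the rate such as that of Baudet (1978) deteriorate with the largest delay, which in (1.4) may be arbitrarily long.

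For positive definite $A$, Avron, Druinsky, and Gupta (2015) and Carson and Ma (2026) obtain guarantees of the same order as the guarantee for sequential randomized Gauss–Seidel. They require the updated indices to be random and independent of the delays, and the product of the largest delay and a coupling parameter to be bounded. The closest deterministic comparison known to us is for cyclic orderings: Varga (1959) showed that for an irreducible Stieltjes matrix the Gauss–Seidel rate is at most twice the Jacobi rate.

Recall that a *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. For Ostrowski's splitting our answer has two parts:

*Symmetric case:* If $A$ is a Stieltjes matrix, then $R_{\rm par}\le R_{\rm seq}\le 7R_{\rm par}$ for every $k$, every steering sequence, and all reads satisfying (1.4). The 7 cannot be replaced by 3.

*Nonsymmetric case:* Over nonsingular $M$-matrices the ratio $R_{\rm seq}/R_{\rm par}$ is unbounded, even for $k=3$ and periodic steering sequences.

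The upper bound is proved in Section 2, for a wider class of splittings and in a form valid at every step. We run the parallel iteration forward and the sequential iteration backward, and construct a function of the pair whose final value cannot exceed its initial value. Pairing a forward with an adjoint solution is familiar from relative entropy methods (Michel, Mischler, and Perthame, 2005), and the construction is in the spirit of Bellman functions (Nazarov and Treil, 1996). Section 3 contains the lower bounds.

## 2. A COMPARISON THEOREM FOR STIELTJES MATRICES

Inequalities between vectors or matrices are entrywise, and $v\gg0$ means that all entries of $v$ are positive. For such $v$ put $\|y\|_v=\max_m|y_m|/v_m$. The induced norm of a matrix $P\ge0$ is $\|Pv\|_v$. Let $\bar P_j$ denote $P_j$ for the oldest permitted reads, $s(p,j)=j^-$.

We begin with a standard monotonicity argument, of the kind used in the works on monotone problems cited above.

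**LEMMA 2.1.** *Let $H\ge0$, $v\gg0$, and $Hv\le v$. Each of the sequences $y^{(j)}=S_jv$ and $y^{(j)}=\bar P_jv$ is nonincreasing and satisfies $Hy^{(j)}\le y^{(j)}$. Moreover $S_jv\le P_jv\le\bar P_jv$.*

*Proof.* Assume the first assertion before step $j$, and let $s$ be the read time $j-1$ or $j^-$, as appropriate. For $m\in J_{i_j}$,

$$y_m^{(j)}=(Hy^{(s)})_m\le y_m^{(s)}=y_m^{(j-1)}.$$

Hence $y^{(j)}\le y^{(j-1)}\le y^{(s)}$. Applying $H$ gives $(Hy^{(j)})_m\le(Hy^{(s)})_m=y_m^{(j)}$ on $J_{i_j}$, and $(Hy^{(j)})_m\le y_m^{(j-1)}=y^{(j)}_m$ elsewhere. The last assertion follows by induction from (1.4) and the monotonicity of the two extreme sequences. ∎

We next introduce the functions used in the comparison. For positive pairs $X=(e,g)$ and $Y=(e',g')$ put $r=e/g$, $r'=e'/g'$, and

$$f(X)=e^{7/4}g^{1/4},\qquad 
\phi(X,Y)=\begin{cases}\nabla f(X)\cdot Y,& r\le r',\\ \nabla f(Y)\cdot X,& r\ge r'.\end{cases}$$

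The two formulas agree when $r=r'$, so $\phi$ is positive and symmetric. Differentiating each with respect to $X$ gives, with $s=\min\{r,r'\}$,

$$\partial_e\phi=\tfrac7{16}\bigl(3s^{-1/4}e'+s^{3/4}g'\bigr),\qquad 
\partial_g\phi=\tfrac1{16}\bigl(7s^{3/4}e'-3s^{7/4}g'\bigr).$$

In particular $\phi$ is continuously differentiable. We need three of its properties.

First, $3s^{-1/4}e'+s^{3/4}g'$ decreases for $s<r'$ and increases for $s>r'$. Therefore

$$\partial_e\phi(X,Y)\le\tfrac7{16}\bigl(3s^{-1/4}e'+s^{3/4}g'\bigr)\qquad\text{for every }0<s\le r. \tag{2.1}$$

Second,

$$\partial_g\phi(X,Y)=\tfrac1{16}\bigl(7r^{3/4}e'-3r^{7/4}g'\bigr)+\sigma(X,Y),\qquad 
\sigma(X,Y)=e'^{\,7/4}g'^{\,-3/4}K(r'/r), \tag{2.2}$$

where

$$K(\theta)=\tfrac1{16}\bigl(4-7\theta^{-3/4}+3\theta^{-7/4}\bigr)\quad(0<\theta\le1),\qquad K(\theta)=0\quad(\theta\ge1).$$

The function $K$ is nonincreasing and nonnegative.

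Third,

$$\phi(X,Y)\le\nabla f(X)\cdot Y. \tag{2.3}$$

For $x=r'/r<1$ this says that $7x^{3/4}+x^{7/4}\le7x+1$. Equality holds at $x=1$, and the derivative of the left side is at least 7 by the arithmetic–geometric mean inequality.

**LEMMA 2.2.** *For $\beta,\theta\in(0,1]$ define*

$$\begin{aligned}
L_0&=\bigl(1-\tfrac74\beta\bigr)\bigl(1-\theta^{3/4}\bigr)+\tfrac14\bigl(\theta^{3/4}-\theta^3\bigr),\\
G_0&=\tfrac7{16}\int_\beta^1\bigl(4y^{3/4}-3\beta y^{-1/4}-\min\{y,\theta\}^{3/4}\bigr)\,dy,\\
\kappa&=\tfrac{21}{16}\int_\theta^1\bigl(\theta^{-1/4}-y^{-1/4}\bigr)\,dy .
\end{aligned}$$

*Then $\kappa\le\theta K(\theta)$ and $L_0+\theta^3K(\theta)\le G_0$.*

*Proof.* We have $\kappa=\frac7{16}(3\theta^{-1/4}+\theta^{3/4}-4)$. With $\theta=w^4$,

$$\begin{aligned}16w^3\bigl(\theta K(\theta)-\kappa\bigr)&=3-21w^2+28w^3-7w^4-7w^6+4w^7\\&=(1-w)^4(3+12w+9w^2+4w^3)\ge0.\end{aligned}$$

Next,

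$$\frac{\partial(L_0-G_0)}{\partial\beta}=\tfrac74\bigl(\theta^{3/4}-\beta^{3/4}\bigr)+\tfrac7{16}\max\bigl\{\beta^{3/4}-\theta^{3/4},0\bigr\}.$$

So $L_0-G_0$ is largest at $\beta=\theta$, where it equals $\frac1{16}(-5\theta^{3/4}+9\theta^{7/4}-4\theta^3)$. Adding $\theta^3K(\theta)$ to this value gives

$$-\tfrac1{16}\,\theta^{3/4}\bigl(1-\theta^{1/2}\bigr)^2\bigl(5+7\theta^{1/2}\bigr)\le0. \qquad ∎$$

We can now state the main result. Its hypotheses hold for Ostrowski's splitting of a Stieltjes matrix. They also hold when $M$ is the diagonal of $A$, so that each processor performs a point Jacobi sweep on its own rows.

**THEOREM 2.1.** *Let $A$ and $M$ be Stieltjes matrices, with $M$ block diagonal and $N=M-A\ge0$. There are a vector $v\gg0$ and a constant $C$, depending only on $A$, $M$, and the partition, such that for every steering sequence and all reads satisfying* (1.4),

$$\|S_t\|_v\le\|P_t\|_v\le C\,\|S_t\|_v^{1/7},\qquad t=0,1,2,\dots. \tag{2.4}$$

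*Consequently $R_{\rm par}\le R_{\rm seq}\le7R_{\rm par}$.*

*Proof.* Throughout, $C$ denotes constants of the stated kind.

*Step 1: reduction to a symmetric iteration matrix.* Write $M=c(I-F)$ with $c>0$, $F\ge0$, and $\rho(F)<1$. The binomial series shows that $M^{-1/2}\ge0$. Hence $B=M^{-1/2}NM^{-1/2}$ is symmetric and nonnegative. Since $I-B$ is positive definite, $\rho(B)<1$. Put

$$u=(I-B)^{-1}\mathbf 1\gg0,\qquad v=M^{-1/2}u\gg0,$$

where $\mathbf 1$ is the vector of ones. Then $Hv\le v$. By Lemma 2.1 the first inequality in (2.4) holds, and it suffices to prove the second for $\bar P_t$.

The matrix $M^{1/2}$ commutes with every $E_l$ and transforms $H$ into $B$. It therefore transforms $S_t$ and $\bar P_t$ into the corresponding matrices for $B$. As all norms are equivalent, we may assume that $H=B$.

An index whose row and column in $B$ vanish is decoupled from the others. It contributes the same diagonal entry, 0 or 1, to $S_t$ and $\bar P_t$, and may be deleted. So we may assume that every row and column of $B$ has a positive entry. All vectors in the following construction are then positive.

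*Step 2: a path.* Fix $t$ and let $T_l=I-E_l(I-B)$, so that $S_t=T_{i_t}\cdots T_{i_1}$. Define

$$e^{(j)}=\bar P_ju,\qquad g^{(t)}=u,\qquad g^{(j-1)}=T_{i_j}g^{(j)}.$$

Since each $(I-B)T_l$ is symmetric, $(I-B)g^{(0)}=S_t^T\mathbf 1$. Hence

$$\|g^{(0)}\|\le C\|S_t\|. \tag{2.5}$$

By Lemma 2.1, applied also to the reversed steering sequence, $e^{(j)}$ is nonincreasing and $g^{(j)}$ is nondecreasing in $j$. Also $Be^{(j)}\le e^{(j)}$ and $Bg^{(j)}\le g^{(j)}$.

Let $e^*$ be the vector of pending writes: $e^*_m=(Be^{(j)})_m$, where $j\le t$ is the last step that updates $m$, or $j=0$ if there is none. Then

$$Be^*\le Be^{(t)}\le e^*\le e^{(t)}. \tag{2.6}$$

Join these vectors by a piecewise linear path $(e,g)$. For $j=1,\dots,t$, first move $e$ from $e^{(j-1)}$ to $e^{(j)}$, and then move $g$ from $g^{(j-1)}$ to $g^{(j)}$. Finally move $e$ from $e^{(t)}$ to $e^*$. Along the path $e$ is nonincreasing, $g$ is nondecreasing, $Be\le e$, and $Bg\le g$.

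Put $X_m=(e_m,g_m)$, $r_m=e_m/g_m$, and

$$\Psi(e,g)=\sum_mf(X_m)-\frac12\sum_{m,p}b_{mp}\,\phi(X_m,X_p).$$

We shall prove that

$$\Psi(e^*,u)\le\Psi(u,g^{(0)}). \tag{2.7}$$

By (2.2) and the symmetry of $B$ and $\phi$,

$$d\Psi=\sum_m\Bigl(\Lambda_m\,dg_m+\Gamma_m\,de_m-\sum_pb_{mp}\,\sigma(X_p,X_m)\,dg_p\Bigr), \tag{2.8}$$

where

$$\begin{aligned}
\Lambda_m&=\tfrac14e_m^{7/4}g_m^{-3/4}-\tfrac7{16}r_m^{3/4}(Be)_m+\tfrac3{16}r_m^{7/4}(Bg)_m,\\
\Gamma_m&=\tfrac74e_m^{3/4}g_m^{1/4}-\sum_pb_{mp}\,\partial_e\phi(X_m,X_p).
\end{aligned}$$

In the terms containing $\sigma$ we have interchanged $m$ and $p$. Thus the gain from a rise of $g_p$ is credited to its neighbor $m$.

*Step 3: one cycle.* Fix $m$ and cut the path into *cycles*. A cycle consists of three phases:

- a *rise*, which is the move of $g$ in a step $j$ that updates $m$;
- a *wait*, during which $X_m$ is constant;
- a *fall*, which is the move of $e$ in the next step that updates $m$, or the final move.

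The first cycle begins with an empty rise, and for it we take $j=0$. The integral of the $m$th term of (2.8) over a cycle is $L-G-Q$, where

$$L=\int\Lambda_m\,dg_m,\qquad G=-\int\Gamma_m\,de_m,\qquad Q=\int\sum_pb_{mp}\,\sigma(X_p,X_m)\,dg_p .$$

To prove (2.7) it suffices to show that $L\le G+Q$.

Multiplying $e$ and $g$ by positive constants multiplies $L$, $G$, and $Q$ by a common positive factor. We may therefore suppose that $X_m$ travels

$$(1,\gamma)\ \longrightarrow\ (1,1)\ \longrightarrow\ (\beta,1),\qquad \beta,\gamma\in(0,1].$$

Put $\theta=\gamma^{1/3}$. The value written in the fall is $\beta=(Be^{(j)})_m$. If $j\ge1$, the definition of $g^{(j-1)}$ gives $\gamma=(Bg^{(j)})_m$, while for $j=0$ we have $\gamma=1$. Hence

$$\begin{aligned}
(Be)_m&=\beta,&(Bg)_m&\le\gamma&&\text{during the rise},\\
(Be)_m&\le\beta,&(Bg)_m&\le1&&\text{during the fall}.
\end{aligned}\tag{2.9}$$

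For the rise, (2.9) gives

$$L\le\int_\gamma^1\Bigl(\tfrac14x^{-3/4}-\tfrac7{16}\beta x^{-3/4}+\tfrac3{16}\gamma x^{-7/4}\Bigr)dx=L_0. \tag{2.10}$$

For the wait, consider

$$\mu=\sum_pb_{mp}\min\{\theta e_p,g_p\}.$$

At the end of the rise, $\mu\le(Bg)_m\le\gamma$. Afterwards $\mu$ can increase only when some $g_p$ increases while $g_p\le\theta e_p$. This can happen only during the wait, when $X_m=(1,1)$, and then

$$\sigma(X_p,X_m)=K(g_p/e_p)\ge K(\theta).$$

The integrand of $Q$ is nonnegative throughout the cycle. So the maximum $\mu^*$ of $\mu$ during the fall satisfies

$$K(\theta)\mu^*\le K(\theta)\theta^3+Q. \tag{2.11}$$

For the fall, write $X_m=(y,1)$ and $s=\min\{y,\theta\}$. We claim that

$$\partial_e\phi(X_m,X_p)\le\tfrac7{16}\Bigl[3y^{-1/4}e_p+s^{3/4}g_p+3\bigl(s^{-1/4}-y^{-1/4}\bigr)\min\{e_p,g_p\}\Bigr]. \tag{2.12}$$

If $e_p\le g_p$, this is (2.1). If $g_p<e_p$, apply (2.1) with $y$ in place of $s$, and use the fact that $3x^{-1/4}+x^{3/4}$ decreases on $(0,1]$.

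Multiply (2.12) by $b_{mp}$, sum over $p$, and integrate over $\beta\le y\le1$. Using (2.9) and $\sum_pb_{mp}\min\{e_p,g_p\}\le\mu^*/\theta$, we obtain

$$G\ge G_0-\kappa\mu^*/\theta .$$

Lemma 2.2, (2.11), and (2.10) now give

$$G\ge G_0-K(\theta)\mu^*\ge G_0-\theta^3K(\theta)-Q\ge L_0-Q\ge L-Q.$$

This proves (2.7).

*Step 4: the endpoints.* Since $\phi\ge0$, (2.5) gives

$$\Psi(u,g^{(0)})\le\sum_mu_m^{7/4}\bigl(g^{(0)}_m\bigr)^{1/4}\le C\|S_t\|^{1/4}.$$

On the other hand, (2.3) and Euler's identity $2f(X)=\nabla f(X)\cdot X$ give

$$\Psi(e,g)\ge\frac12\sum_m\nabla f(X_m)\cdot\bigl((e-Be)_m,\ (g-Bg)_m\bigr).$$

As $Be^*\le e^*$ and $u-Bu=\mathbf 1$, it follows that

$$\Psi(e^*,u)\ge\frac18\sum_m(e_m^*)^{7/4}u_m^{-3/4}.$$

Thus (2.7) yields $\|e^*\|\le C\|S_t\|^{1/7}$. Every column of $B$ has a positive entry, so (2.6) gives the same bound for $e^{(t)}=\bar P_tu$. Since $\bar P_t\ge0$ and $u\gg0$, it holds for $\bar P_t$ as well. ∎

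We add two remarks.

(i) Suppose that the durations of the tasks are bounded, that no processor idles, and that each task takes the same time in both versions. The tasks finished in parallel by time $\tau$ would occupy a single processor for a time $k\tau-O(1)$. By (2.4), the parallel rate *per unit time* is at least $k/7$ times that of the sequential method with the same steering sequence. No balance between the processors is required.

(ii) Positive definiteness alone is not enough. The scheme (1.3)–(1.4) includes the Jacobi method, which diverges for some positive definite matrices, whereas the Gauss–Seidel method converges for all of them.

The theorem extends to data that are several cycles old.

**COROLLARY 2.1.** *Let $A$ be a Stieltjes matrix with Ostrowski's splitting, and let $d\ge0$ be an integer. Relax* (1.4) *so that the $a$th update of each processor may read data from the step of its $(a-2^d)$th update onward, or from step $0$ onward if $a\le2^d$. Then $R_{\rm seq}\le7^{d+1}R_{\rm par}$.*

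*Proof.* Thin the steering sequence by keeping only the updates numbered $1,1+2^h,1+2\cdot2^h,\dots$ of each processor. Let $S_j^{[h]}$ and $\bar P_j^{[h]}$ refer to the kept steps among the first $j$.

At any step, the current value of the active block of $\bar P^{[d]}_jv$ was computed from data at least as old as those that the relaxed scheme may read. Induction and Lemma 2.1 therefore give $P_jv\le\bar P_j^{[d]}v$.

We also have $S_j^{[h+1]}v\le\bar P_j^{[h]}v$. It suffices to treat $h=0$. Put $y^{(j)}=S_j^{[1]}v$. For $m\in J_{i_j}$, the component $y_m^{(j)}$ equals $(Hy^{(j-1)})_m$ if step $j$ is kept. If it is not kept, the component equals $(Hy^{(j^-)})_m$, because the diagonal blocks of $H$ vanish. In both cases it is at most $(Hy^{(j^-)})_m$, and induction applies.

Using (2.4) $d+1$ times, we obtain $\|P_j\|_v\le C_d\|S_j\|_v^{1/7^{d+1}}$ with $C_d$ independent of $j$. ∎

## 3. SOME ILLUSTRATIONS: THE SIZE OF THE CONSTANT AND THE ROLE OF SYMMETRY

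Throughout this section we use Ostrowski's splitting and the oldest reads, $s(p,j)=j^-$. Let $0<\lambda<1$.

The simplest example has $k=n=2$, $H=\lambda\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and alternating processors. The value written at step $j$ is computed from the value written at step $j-1$ in the sequential method, and from that written at step $j-3$ in the parallel method. So $R_{\rm seq}=3R_{\rm par}$. One might guess that this is the worst symmetric case, but it is not.

**THEOREM 3.1.** *There are a $3\times3$ Stieltjes matrix and a periodic steering sequence, with $k=3$, for which $R_{\rm seq}>3R_{\rm par}$.*

*Proof.* Let $\varepsilon=1/25$, $\alpha=1-\varepsilon$, and $A=I-H$, where

$$H=\lambda\begin{pmatrix}0&\sqrt\alpha&\sqrt\varepsilon\\ \sqrt\alpha&0&0\\ \sqrt\varepsilon&0&0\end{pmatrix},\qquad v=\begin{pmatrix}1\\ \sqrt\alpha\\ \sqrt\varepsilon\end{pmatrix}.$$

Since $Hv=\lambda v$, $A$ is a Stieltjes matrix. Let $1=z_1<z_2<\cdots$ have gaps $z_{i+1}-z_i=3$, except that every 200th gap is 4. The steering sequence consists of rounds. Round $t$ is $3,2,1$ if $t$ is one of the $z_i$, and $2,1$ otherwise.

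Start from the error $v$, and let $a_t$ be the first component of the error after round $t$. After finitely many initial rounds, the sequential and parallel methods satisfy, respectively,

$$a_t=\lambda^2\bigl(\alpha a_{t-1}+\varepsilon a_{z_i-1}\bigr),\qquad z_i\le t<z_{i+1}, \tag{3.1}$$

$$a_t=\lambda^2\bigl(\alpha a_{t-3}+\varepsilon a_{z_{i-1}-1}\bigr),\qquad z_i<t\le z_{i+1}. \tag{3.2}$$

Put $\delta=-2\log\lambda$. Across a gap of length $g$, (3.1) multiplies $a_{z_i-1}$ by $1-\delta(1+\alpha+\dots+\alpha^{g-1})+O(\delta^2)$. The sequential rate per gap is therefore

$$\delta\bigl(1+\alpha+\alpha^2+\alpha^3/200\bigr)+O(\delta^2).$$

Read (3.2) as a random walk on $t$. It makes a *short* move to $t-3$ with probability $\alpha$, and a *long* move to $z_{i-1}-1$ with probability $\varepsilon$. Then $a_t$ is at least a positive constant times the expectation of $e^{-\delta\nu}$, where $\nu$ is the number of moves needed to reach the initial rounds.

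For $z_i<t\le z_{i+1}$, call $i$ the *index* of $t$ and $z_{i+1}-t$ its *offset*. A long move lowers the index by 2 and makes the offset 1. A short move lowers the index by 1, with one exception: at offset 0 in a gap of length 4 it leaves the index unchanged.

Short moves preserve the offset in gaps of length 3. Starting from offset 1, they first reach offset 0 on leaving a gap of length 4. Hence, after the first long move, the exception can occur only if the preceding 200 moves were all short.

By the law of large numbers, the index falls asymptotically by at least $1+\varepsilon-\alpha^{200}$ per move. So the parallel rate per gap is at most $\delta/(1+\varepsilon-\alpha^{200})$. It follows that

$$\liminf_{\lambda\to1}\frac{R_{\rm seq}}{R_{\rm par}}\ge\bigl(1+\varepsilon-\alpha^{200}\bigr)\bigl(1+\alpha+\alpha^2+\alpha^3/200\bigr)>1.0397\times2.886>3. \qquad ∎$$

We turn to nonsymmetric matrices. Let $\log^*n$ be the number of times that the logarithm must be applied to $n$ to reach a value at most 1. The next construction uses words that repeat patterns on different scales, an idea familiar from the study of common subsequences (Bukh and Ma, 2014).

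**THEOREM 3.2.** *There is a constant $c>0$ with the following property. For infinitely many $n$ there are an irreducible nonsingular $n\times n$ $M$-matrix, a partition into $k=3$ blocks, and a steering sequence of period $n$ such that*

$$R_{\rm seq}\ge n^{c/\log^*n}R_{\rm par}.$$

*Proof.* We use words in the letters $1,2,3$. Let $\langle u,w\rangle$ be the largest $r$ such that $u^r$ is a subsequence of $w$. At most one copy of $u$ straddles a junction, so

$$\langle u,ww'\rangle\le\langle u,w\rangle+\langle u,w'\rangle+1. \tag{3.3}$$

Call a family of words *$D$-independent* if no member is a subsequence of a concatenation of $D$ other members, repetitions allowed. If $u$ is a member and $w$ is a concatenation of $t$ other members, then each copy of $u$ in $w$ crosses at least $D$ junctions. Hence

$$\langle u,w\rangle\le t/D. \tag{3.4}$$

*Step 1: large independent families.* The four words

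$$(12)^{3D^2}3,\qquad(13)^{3D^2},\qquad1(23)^{3D^2},\qquad(123)^{2D} \tag{3.5}$$

are $D$-independent. Indeed, each of the first three contains at most one copy of $123$, so by (3.3) a concatenation of $D$ of them contains fewer than $2D$. Each of the patterns $12$, $13$, $23$ has at most $2D$ copies in every word of (3.5) other than its own. So it has fewer than $3D^2$ copies in a concatenation of $D$ such words.

Suppose now that $u_1,\dots,u_q$ are $D$-independent, where $q$ is even and divides $D$. For each set $U\subset\{1,\dots,q\}$ of size $q/2$, let $u_U$ be the concatenation of the $u_i$ with $i\in U$. If $V\ne U$, applying (3.4) to some $u_i$ with $i\in U\setminus V$ gives $\langle u_U,u_V^D\rangle\le q/2$. By (3.3), a concatenation of $D/q$ such words $u_V^D$ contains fewer than $D$ copies of $u_U$.

Thus the $\binom q{q/2}$ words $u_U^D$ are $(D/q)$-independent. The maximal length has grown by a factor of at most $Dq/2$.

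Put $q_0=4$ and $q_{i+1}=\binom{q_i}{q_i/2}$, so that the $q_i$ are the even numbers $4,6,20,184756,\dots$. Fix $h\ge1$ and write $q=q_h$. Start from (3.5) with $D=4q_0q_1\cdots q_h\le8q^2$, and apply the construction $h$ times. This produces a $4q$-independent family $u_1,\dots,u_q$. Let

$$w=u_1^{12}u_2^{12}\cdots u_q^{12}=w_1w_2\cdots w_n,$$

where the $w_m$ are letters.

We have $q\le n\le q^{Ch}$ for an absolute constant $C$. Since $q_{i+1}\ge2^{q_i/2}$, we also have $h=O(\log^*q)$. Hence $q\ge n^{c/\log^*n}$.

Each word in (3.5) begins with 1, ends with 3, and has no equal adjacent letters. So $w_m\ne w_{m+1}$ for all $m$, with indices taken modulo $n$.

*Step 2: doubling the letters.* Let $\hat u$ be the word obtained from $u$ by writing every letter twice. We claim that no $n$ consecutive letters of $www\cdots$ contain $\hat u_i^{12}$ as a subsequence.

Such a stretch is a cyclic shift of $w$. It splits into at most three pieces, each lying either inside the factor $u_i^{12}$ or inside its cyclic complement. Pieces of the first kind have total length $12|u_i|$, and so hold at most 6 copies of $\hat u_i$. Pieces of the second kind meet at most $12q$ other members in all, and by (3.4) hold at most 3 copies. At most 2 further copies straddle the junctions. The total is at most 11, which proves the claim.

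Consequently every copy of $\hat w=\hat u_1^{12}\cdots\hat u_q^{12}$ in $www\cdots$ spans more than $qn$ letters.

*Step 3: the matrix.* Let $A=I-H$, where the only nonzero entries of $H$ are $h_{m,m+1}=\lambda$, with indices modulo $n$. Then $A$ is an irreducible nonsingular $M$-matrix. Assign index $m$ to processor $w_m$. As $w_m\ne w_{m+1}$, Ostrowski's splitting has $M=I$. Let the steering sequence repeat $w_n,w_{n-1},\dots,w_1$, and start from the error $\mathbf 1$.

In each period the sequential method replaces component $m$ of the error by $\lambda$ times component $m+1$, for $m=n,\dots,1$ in turn. By Lemma 2.1 its other updates do not increase any component. So the first component is at most $\lambda^{rn}$ after $r$ periods, and all components obey this bound one period later. Hence $R_{\rm seq}\ge-\log\lambda$.

In the parallel method, the current value of component $m$ is $\lambda$ times the value that component $m+1$ had at the *second* most recent update of processor $w_m$. Tracing component 1 back from step $j$, we find that

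$$(\bar P_j\mathbf 1)_1\ge\lambda^{t+1},$$

where $t$ is the largest number such that the first $2t$ letters of $\hat w\hat w\cdots$ form a subsequence of $i_ji_{j-1}\cdots i_1$. By Step 2, $t\le j/q+n$. Therefore $R_{\rm par}\le(-\log\lambda)/q\le R_{\rm seq}/q$. ∎

Theorems 2.1 and 3.1 place the supremum of $R_{\rm seq}/R_{\rm par}$ over Stieltjes matrices in the interval $(3,7]$. Its exact value remains open.
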